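# Overparameterization beyond Fourier features: the sharp range of weighted interpolation in general orthonormal systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted min-norm interpolation of a random Fourier series from equidistant samples generalizes at the optimal rate, however strongly the weights favor smooth functions. Xie, Chou, Rauhut and Ward, who computed its risk, asked what happens for general bounded orthonormal systems. We answer this question at the level of rates. Let the coefficients of the target decay like $k^{-r}$ and let the weights grow like $k^{q}$, where $q,r>1/2$. If $r/2-1/4<q<2r-1/2$, then every orthonormal system, bounded or not, has a set of at most $n$ sampling points at which the risk has the optimal order $n^{1-2r}$. If $q$ lies outside the closure of this interval, there are bounded orthonormal systems for which every choice of points loses a power of $n$. We also show that polynomial overparameterization is sufficient and in general necessary, and that the tolerance to oversmoothing depends on the randomness of the target.

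## 1. Introduction

Suppose that an unknown function $f$ is observed on a set $X$ of $n$ points, and that we fit the data with $p>n$ orthonormal features $\phi_1,\dots,\phi_p$. Among the exact fits we select

$$
\hat\theta=\arg\min\Big\{\sum_{k\le p}k^{2q}|w_k|^2\ :\ \sum_{k\le p}w_k\phi_k(x)=f(x)\ \text{ for all }x\in X\Big\}. \tag{1.1}
$$

Gradient descent on the rescaled features $k^{-q}\phi_k$, started at zero, converges to this solution. It is also the kernel interpolant for the Mercer kernel $\sum_{k\le p} k^{-2q}\phi_k(x)\overline{\phi_k(y)}$. The exponent $q$ measures the bias towards smooth functions.

Xie, Chou, Rauhut and Ward [20] computed the risk of (1.1) for Fourier features, equidistant points and a random target with coefficients of size $k^{-r}$. For $q,r>1/2$, their formula has the optimal order $n^{1-2r}$ whenever $q>r/2-1/4$, and $p=2n$ features are enough. In particular, one may choose $q$ large without knowing $r$. The computation rests on aliasing, which has no counterpart for other features. They named the extension to general bounded orthonormal systems as a main open direction. This leads to the question:

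> *For which $q$ and $r$ does every orthonormal system have sampling points that do the work of the equidistant ones?*

### 1.1. Main Contribution and Outline

Apart from the two boundary lines, the answer is

$$
\frac r2-\frac14<q<2r-\frac12 . \tag{1.2}
$$

The left inequality is the saturation limit already present for Fourier series. The right inequality is a new restriction. In the form $q-\frac12<2(r-\frac12)$, it says that the assumed smoothness may be up to twice the true one.

- **Inside the range** (Theorem 3.1). Every orthonormal system has a set of at most $n$ points with risk $O(n^{1-2r})$. The points do not depend on $r$, and the constant does not depend on the system.
- **Outside the range** (Theorem 4.1). There are bounded orthonormal systems for which every set of $n$ points has risk at least $n^{1-2r+c}$, even when the points are chosen with knowledge of $q$ and $r$.
- **Number of parameters** (Theorems 3.1 and 4.2). Polynomially many features always suffice, but $p\le n^{1+c}$ can fail for every weight and every set of points.
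- **Role of randomness** (Theorem 5.1). For worst-case targets, any $q>r$ can destroy the optimal rate.

Section 2 sets up the model. Sections 3 and 4 contain the upper and lower bounds, and Section 5 discusses the necessity of randomness. The lemmas are proved in Appendix A, and Theorems 4.2 and 5.1 in Appendix B.

### 1.2. Previous work on weighted interpolation and misspecified smoothness

The model of [20] grew out of the Fourier model of Belkin, Hsu and Xu [4]. Li [13] studied (1.1) for general systems and proved convergence to the kernel interpolant as $p\to\infty$, with rates on the torus and the sphere. For independent random samples, risk bounds were obtained with subgaussian features in [1] and with structured features in [14].

Dolbeault, Krieg and Ullrich [8] constructed points that are rate optimal in the worst case over the unit ball of any reproducing kernel Hilbert space with eigenvalues $k^{-2q}$, $q>1/2$; see also the survey [11]. Together with the rate-doubling argument of [10, 16], their theorem gives the part $q\le r$ of Theorem 3.1 when all features are used. Weighted least squares, which does not interpolate, also attains the rate $n^{1-2r}$ at suitable points [7].

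The difficulty is the oversmoothed case $q>r$, known as escaping the native space. The existing results [9, 15, 17, 19] concern Sobolev kernels, and their rates depend on the separation of the points. A general orthonormal system comes with no notion of separation. To our knowledge, neither an upper bound nor an obstruction was known for it.

Our points are drawn by volume sampling. This distribution and the idea of sampling from residuals appear in [6], and the formula for the mean projection is known [2, 5]. Determinantal and adaptive sampling have been analyzed for targets in the native space [2, 3, 21]. What we add is a sampling schedule that also limits how much the interpolant relies on features of high index.

## 2. Formulation

Let $(\phi_k)_{k=1}^D$, $D\le\infty$, be orthonormal functions on a probability space $(\Omega,\mu)$. The system is *$K$-bounded* if $|\phi_k(x)|\le K$ for all $k$ and $x$. We discard the null set on which $\sum_k k^{-s}|\phi_k(x)|^2=\infty$ for some $s>1$.

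**Definition 2.1 (Random series with $r$-decaying coefficients).** For $r>1/2$, the target is $f_\theta=\sum_k\theta_k\phi_k$, where the $\theta_k$ are centered and uncorrelated, and $\mathbb E|\theta_k|^2=k^{-2r}$.

Let $\mathcal If=\sum_k\hat\theta_k\phi_k$ be the estimator (1.1). By linearity, its risk is

$$
\operatorname{risk}_q(X,p)=\mathbb E\|f_\theta-\mathcal If_\theta\|_{L^2}^2=\sum_k k^{-2r}\|\phi_k-\mathcal I\phi_k\|_{L^2}^2 .
$$

We set the risk to $\infty$ if some $\phi_k$ cannot be interpolated. This never happens for $p=D$, in which case we write $\operatorname{risk}_q(X)$. If $|X|\le n$, then $\mathcal I$ has rank at most $n$, so the risk is at least $\sum_{n<k\le D}k^{-2r}$. Hence $n^{1-2r}$ is the best possible order when $D\ge2n$.

We will work with a projection form of the risk. Let $q>1/2$, fix a scale $\nu>0$, and put

$$
\lambda_k=(k/\nu)^{-2q},\qquad \Lambda=\operatorname{diag}(\lambda_k),\qquad \psi(x)=\big(\lambda_k^{1/2}\,\overline{\phi_k(x)}\big)_k .
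$$

A vector $v\in\ell^2$ represents the function $g_v=\sum_k\lambda_k^{1/2}v_k\phi_k$. We have $g_v(x)=\psi(x)^*v$, $\|g_v\|_{L^2}^2=v^*\Lambda v$ and $\int\psi\psi^*d\mu=\Lambda$.

Let $P$ be the orthogonal projection onto $\operatorname{span}\{\psi(x):x\in X\}$, and define

$$
Q=I-P,\qquad A=Q\Lambda Q,\qquad \tilde A=\Lambda^{1/2}Q\Lambda^{1/2}.
$$

The operators $A$ and $\tilde A$ have the same nonzero eigenvalues. Moreover $\tilde A\preceq\Lambda$, and $\tilde A$ decreases when points are added. For $p=D$ we have $\mathcal Ig_v=g_{Pv}$, and therefore

$$
\operatorname{risk}_q(X)=\nu^{-2r}\sum_k (k/\nu)^{2q-2r}A_{kk}=\sum_{k,l}k^{2q-2r}\,l^{-2q}\,|Q_{lk}|^2 . \tag{2.1}
$$

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Constants, including those in $\lesssim$ and $\asymp$, depend only on $q$, $r$ and any indicated subscripts.

## 3. Risk Analysis for General Orthonormal Systems in the Overparameterized Setting

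**Theorem 3.1 (Optimal rate for every orthonormal system).** Let $q>1/2$. There is $\omega=\omega(q)$ with the following property. For every orthonormal system and every $n\ge1$, there is a set $X$ with $|X|\le n$ such that

$$
\operatorname{risk}_q(X,p)\le C(q,r)\,n^{1-2r}
$$

for all $r$ satisfying (1.2) and all $p$ with $\min\{D,(2n)^\omega\}\le p\le D$.

*Proof.* Let $E_t$ be the projection onto the coordinates $k>t\nu$. Comparison with an integral gives $\sum_k\min\{1,(a/k)^{2q}\}\lesssim a$ for all $a>0$. Hence

$$
\sum_k\min\{1,s\lambda_k\}\lesssim \nu s^{1/(2q)},\qquad \operatorname{tr}(E_t\Lambda)\lesssim \nu t^{1-2q}. \tag{3.1}
$$

To a finite set of points we attach the resolvent $R(s)=Q(I+sA)^{-1}Q$. The proof uses two lemmas.

**Lemma 3.2 (One round of volume sampling).** Let $0\le s<s'$. Any finite set can be enlarged by a random finite set so that the new resolvent $R^+$ satisfies
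$$\mathbb E R^+(s)=R(s').$$
The expected number of new points is at most $\sum_k\min\{1,s'\lambda_k\}$.

Start from $X_0=\emptyset$. For $j=0,1,\dots$, obtain $X_{j+1}$ from $X_j$ by Lemma 3.2 with

$$
s_j=4^{-j},\qquad s_j'=(j+2)4^{-j}.
$$

Operators belonging to $X_j$ carry the index $j$. Put $\gamma_j=4^j/8$ and

$$
b_j=\#\{\text{eigenvalues of }A_j\text{ above }\gamma_j\},\qquad h_j(t)=\operatorname{tr}\big(E_t(I-R_j(1))\big).
$$

The number $b_j$ counts poorly resolved directions, and $h_j(t)$ measures the use of features beyond $t\nu$. Each round reduces the first and enlarges the second by roughly the same factor.

**Lemma 3.3 (Effect of the rounds).** For all $t\ge1$ and $0\le\ell\le j$:

(a) $\mathbb E b_j\le 8\nu\,24^j/(j+1)!$;

(b) $\mathbb E h_j(t)\le 4^j(j+1)!\,\operatorname{tr}(E_t\Lambda)$;

(c) $\mathbb E h_{j+1}(t)\le\big(1+(1+\gamma_\ell)s_j'\big)\,\mathbb E h_j(t)+\mathbb E b_\ell$.

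*Step 1: choice of the points.* In the first two steps no constant depends on $r$. Let $X=\bigcup_jX_j$. By (3.1),
$$\mathbb E|X|\lesssim\nu\sum_j(s_j')^{1/(2q)}\lesssim\nu .$$
So $X_j=X$ for large $j$, almost surely. Symbols without an index now refer to $X$. Take $\nu=n/C_0$, with $C_0=C_0(q)$ so large that $\mathbb E|X|\le n/4$.

Fix $i\ge0$. We use (b) at round $i$, and (c) with $\ell=\lfloor(i+j)/2\rfloor$ at every round $j\ge i$. For this choice,

$$
\sum_{j\ge i}(1+\gamma_\ell)s_j'\le\sum_{d\ge0}2(i+d+2)2^{-d}=4i+12 .
$$

Each $\ell\ge i$ occurs twice. By (a), (3.1) and Fatou's lemma,

$$
\mathbb E h(t)\le e^{4i+12}\Big(\mathbb E h_i(t)+2\sum_{\ell\ge i}\mathbb E b_\ell\Big)\le C^{i+1}\nu\Big(i!\,t^{1-2q}+\frac1{i!}\Big).
$$

The two terms balance at $t_i=(i!)^{2/(2q-1)}$. Apply Markov's inequality to $|X|$ with failure probability $1/4$, and to each of $b_i$ and $h(t_i)$ with failure probability $2^{-i-3}$. These probabilities sum to $3/4$. We may therefore fix a realization with

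$$
|X|\le n,\qquad b_i+h(t_i)\le C^{i+1}\nu/i!\quad\text{for all }i\ge0. \tag{3.2}
$$

*Step 2: two trace bounds.* The operator $A$ has at most $b_\ell$ eigenvalues above $\gamma_\ell$. For $M\ge1$, it follows that

$$
\operatorname{tr}\big(A^M\mathbf 1_{A>\gamma_i}\big)\le\sum_{\ell\ge i}\gamma_{\ell+1}^Mb_\ell\le C_M^{i+1}\nu/i!. \tag{3.3}
$$

The eigenvalues not exceeding $\gamma_0$ contribute at most $\sum_k\min\{1,\lambda_k\}$ to $\operatorname{tr}A^M$. Thus

$$
\operatorname{tr}A^M\le C_M\,\nu\qquad(M\ge1). \tag{3.4}
$$

Next, $I-R(1)=P+A(I+A)^{-1}$, so that
$$P+A\preceq(1+\gamma_i)(I-R(1))+A\mathbf 1_{A>\gamma_i}.$$
If $t_i\le t<t_{i+1}$, then (3.2) and (3.3) give $\operatorname{tr}(E_t(P+A))\le C^{i+1}\nu/i!$. In this range $1/i!\le(i+1)t^{1/2-q}$. Also $(i+1)C^{i+1}\le C_\varepsilon t^\varepsilon$ for every $\varepsilon>0$, because $t_i$ grows faster than exponentially. Hence

$$
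\operatorname{tr}\big(E_t(P+A)\big)\le C_\varepsilon\,\nu\,t^{1/2-q+\varepsilon}\qquad(t\ge1,\ \varepsilon>0). \tag{3.5}
$$

*Step 3: the risk for $p=D$.* Split the indices $k>\nu$ into dyadic blocks. By (3.5),

$$
\sum_{k>\nu}(k/\nu)^{2q-2r}(P+A)_{kk}\le C_\varepsilon\,\nu\sum_{l\ge0}2^{l(q-2r+1/2+\varepsilon)}\lesssim\nu, \tag{3.6}
$$

where we used $q<2r-1/2$ and took $\varepsilon$ small.

For $k\le\nu$ we use $A_{kk}=(\tilde A^2)_{kk}/\lambda_k$. Since $2r-4q<1$, there are conjugate exponents $M,M'\in(1,\infty)$ with $(2r-4q)M'<1$. Hölder's inequality and (3.4) yield

$$
\sum_{k\le\nu}(k/\nu)^{4q-2r}(\tilde A^2)_{kk}\le\Big(\sum_{k\le\nu}(k/\nu)^{(4q-2r)M'}\Big)^{1/M'}\big(\operatorname{tr}A^{2M}\big)^{1/M}\lesssim\nu .
$$

By (2.1), $\operatorname{risk}_q(X)\lesssim\nu^{1-2r}\lesssim n^{1-2r}$.

*Step 4: finitely many features.* Let $(2n)^\omega\le p<D$ and $E=E_{p/\nu}$. If $\omega$ is large enough, (3.5) gives $\operatorname{tr}(E(P+A))\le\eta:=n^{-4q}/2$.

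Let $u\in\operatorname{ran}P$ represent the interpolant of $f_\theta$ with all $D$ features. Since $\|PEP\|\le1/2$, there is $w\in\operatorname{ran}P$ with $P(I-E)w=u$ and $|w|\le2|u|$. The vector $v=(I-E)w$ is the shortest vector in $\operatorname{ran}(I-E)$ with $Pv=u$. It therefore represents the interpolant with $p$ features. As $v-u=Qv=-QEw$,

$$
\|g_v-g_u\|_{L^2}^2=w^*EAEw\le4\eta|u|^2 .
$$

Finally, $\mathbb E|u|^2=\sum_kk^{-2r}\lambda_k^{-1}P_{kk}\lesssim1$. This follows from (3.6) for $k>\nu$, and from $\lambda_k\ge1$ for $k\le\nu$. Since $\eta\le n^{1-2r}$, the theorem follows. ∎

## 4. Lower Bounds on the Risk and the Need for Overparameterization

**Theorem 4.1 (Failure outside the range).** Let $q,r>1/2$, and suppose that $q>2r-1/2$ or $q<r/2-1/4$. There are $K,c>0$ such that, for all large $n$, some $K$-bounded orthonormal system satisfies

$$
\operatorname{risk}_q(X)\ge n^{1-2r+c}\qquad\text{for every }X\text{ with }|X|\le n .
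$$

**Theorem 4.2 (Mild overparameterization does not suffice).** Let $r>1/2$. There is $c>0$ such that, for all large $n$, some $\sqrt2$-bounded orthonormal system satisfies $\operatorname{risk}_q(X,p)\ge n^{1-2r+c}$ for all $q\ge0$, all $p\le n^{1+c}$ and all $X$ with $|X|\le n$.

**Remark 4.3.** The following heuristic explains the threshold. Suppose that about $n$ low-order features live on a region where the remaining features of index below $tn$ are tiny. The later features act there as noise of variance $(tn)^{1-2r}$. With $k$ surplus points, the region is close to a double descent peak, which amplifies this noise by $n/k$. This forces $k\gtrsim nt^{1-2r}$. An oversmoothed interpolant fits each surplus point with the tiny features, at cost $t^{2q-2r}n^{-2r}$. The total is $n^{1-2r}t^{2q-4r+1}$.

One could also avoid the peak by using too few points. The proof excludes this by chaining several regions together.

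The constructions use *phase matrices*, whose entries are independent and uniform on the unit circle.

**Lemma 4.4 (Properties of phase matrices).** There is an absolute constant $c>0$ such that the following hold for an $a\times b$ phase matrix $G$.

(a) If $a=n^9$ and $b\le n^2$, then with probability $1-O(1/n)$ the columns of $G$ are orthonormal for some strictly positive probability measure on the rows.

(b) If $a\le cb$, then $\frac b2 I\preceq GG^*\preceq2bI$ with probability at least $1-2e^{-cb}$.

(c) If $1\le\zeta\le b$, then for any $a\ge0$, with probability at least $1-2e^{-c\zeta^2}$,
$$
\operatorname{tr}\,\zeta(\zeta I+GG^*)^{-1}+\operatorname{tr}\,\zeta(\zeta I+G^*G)^{-1}\ge\tfrac16\sqrt{b\zeta}.
$$

(d) Let $M\ne0$ be a fixed matrix with $a$ columns, and put $k=\|M\|_F^2/\|M\|^2$. With probability at least $1-2e^{-cb^2}$, all but at most $16b^2/k$ of the $b$ singular values of $MG/\|M\|_F$ lie in $[1/2,3/2]$.

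*Proof of Theorem 4.1.* We take $\nu=1$, so that $\lambda_k=k^{-2q}$.

Suppose first that $q<r/2-1/4$. We use the Walsh system and the classical fooling argument. Choose a power of two $M\in[2n,4n)$. The first $M$ Walsh functions span the step functions on $M$ equal cells. Let $g_v$ be the indicator of the cells that miss $X$. Then $v\in\operatorname{ran}Q$, $v_1\ge1/2$ and $|v|^2\le M^{2q}$. Hence $Q_{11}\gtrsim n^{-2q}$, and (2.1) gives $\operatorname{risk}_q(X)\gtrsim n^{-4q}$. This suffices because $4q<2r-1$.

From now on $q>2r-1/2$. Put $\alpha=2r$, $\beta=2q$ and $\delta=\beta+1-2\alpha>0$.

*Step 1: parameters.* Fix integers $a$ and $J$ with $a\delta\ge8$ and $(J-a)(\alpha-1)\ge4$. Let

$$
\rho=\lfloor n^\tau\rfloor,\qquad t=\rho^a,\qquad N=tn,\qquad \kappa=t^{1-\alpha}\rho^{-2},
$$

where $\tau>0$ is so small that $(t\rho^J)^\beta$ and $1/\kappa$ are at most $n^{1/20}$. For $0\le j\le J$, put

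$$
m_j=\lfloor2n\rho^{j-J}\rfloor,\quad k_j=\kappa m_j,\quad d_j=\lfloor k_j/\log^3n\rfloor,\quad \xi_j=N^{1-\beta}m_j^\beta,\quad \Gamma_j=\kappa^2m_j/\xi_j .
$$

Then $\xi_j\ge1$. Also $\xi_j\lesssim m_jt^{1-\beta}=m_j\kappa^2\rho^4t^{-\delta}$, which gives

$$
\Gamma_j\gtrsim\rho^4. \tag{4.1}
$$

This is where the hypothesis $\delta>0$ enters. With $L=\lceil\log_2n\rceil$, we have $Ld_j=o(k_j)$ and $(Ld_j)^2/k_j=o(d_j)$.

*Step 2: the system.* The domain consists of regions $\Omega_0,\dots,\Omega_J$ of $n^9$ points each, and a circle $\Omega_*$. Every part has mass $1/(J+2)$.

On $\Omega_j$ take phase matrices $U_j$, $V_j$, $G_j$ with $m_j$, $Ld_j$, $N$ columns. Distribute the mass within $\Omega_j$ by Lemma 4.4(a), so that these columns are orthogonal. For $j<J$, take a phase matrix $Z_j$ of size $m_{j+1}\times Ld_j$. All these matrices are independent. Let $W_j$ be diagonal with entries

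$$
2^{-l}(\rho m_{j+1})^{-1/2},\qquad 0\le l<L,
$$

each repeated $d_j$ times. Put $T_0=I$ and $T_{j+1}=(I+Z_jW_j^2Z_j^*)^{-1/2}$.

Up to the common factor $\sqrt{J+2}$, the features are as follows. They vanish wherever no value is specified.

- For $k\in H_j:=(m_j,2m_j]$, they are the columns of $U_jT_j$ on $\Omega_j$. If $j\ge1$, they are the columns of $V_{j-1}W_{j-1}Z_{j-1}^*T_j$ on $\Omega_{j-1}$.
- For $k\in((j+1)N,(j+2)N]$, they are the columns of $G_j$ on $\Omega_j$.
- For all other $k\le D=(J+2)N$, they are distinct characters on $\Omega_*$.

This system is orthonormal. By Lemma 4.4(b) for $Z_j^*$, with probability $1-o(1)$ we have $\|W_jZ_j^*\|^2\le2/\rho$ and $\|T_j-I\|\le1/\rho$. Conditionally on the $Z_j$, Hoeffding's inequality shows that an entry of $U_j(T_j-I)$ or $V_jW_jZ_j^*T_{j+1}$ exceeds $1$ in modulus with probability $O(e^{-c\rho})$. So the system is $2\sqrt{J+2}$-bounded with probability $1-o(1)$.

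*Step 3: the risk in block form.* The points and features on $\Omega_*$ decouple from the rest, and we ignore them. Fix $X$ with $|X|\le n$, and write $X_j=X\cap\Omega_j$. From here on, $U_j,V_j,G_j$ are restricted to the rows $X_j$.

There are only $e^{O(n\log n)}$ possible sets $X$. Each application of Lemma 4.4(b)–(d) below fails with probability at most $e^{-n^{1+c}}$. We may therefore assume that they all hold for every $X$ and $j$. Suppose, for a contradiction, that

$$
\operatorname{risk}_q(X)\le\rho\,n^{1-\alpha}. \tag{4.2}
$$

Let $\Lambda_j$ and $\Lambda_j'$ be the blocks of $\Lambda$ belonging to $H_j$ and to the columns of $G_j$. By Lemma 4.4(b), the eigenvalues of $\Xi_j=(G_j\Lambda_j'G_j^*)^{-1/2}$ are $\asymp N^{(\beta-1)/2}$.

Multiply the rows $\psi(x)^*$, $x\in X_j$, by $\Xi_j/\sqrt{J+2}$. This does not change $P$. The resulting matrix is $[\,B\mid O\,]$, where $B$ collects the columns in $\bigcup_jH_j$ and $OO^*=I$. Moreover $B=B^0\hat T$, where

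$$
\hat T=\operatorname{diag}(\Lambda_j^{-1/2}T_j\Lambda_j^{1/2}),\qquad \|\hat T-I\|\lesssim1/\rho,
$$

and $B^0$ is block bidiagonal with

$$
B^0_{jj}=\Xi_jU_j\Lambda_j^{1/2},\qquad B^0_{j,j+1}=\Xi_jV_jW_jZ_j^*\Lambda_{j+1}^{1/2}.
$$

For any matrix $Y$, write $S(Y)=Y^*(I+YY^*)^{-1}$. The off-diagonal block of $P$ is $S(B)O$. Let $S(B)_{ji}$ be the block with rows $H_j$ and columns $X_i$. By (2.1), the risk is $\gtrsim N^{\beta-\alpha}m_j^{-\beta}\|S(B)_{ji}\|_F^2$. Thus (4.2) implies

$$
\|S(B)_{ji}\|_F^2\lesssim\rho\,t^{\alpha-1}\xi_j=\frac{k_j}{\rho\,\Gamma_j}\qquad\text{for all }i,j. \tag{4.3}
$$

The row spaces of $[B\mid O]$ and $[B^0\mid O]$ differ by a linear map within $O(1/\rho)$ of the identity. The corresponding projections then differ by $O(1/\rho)$, so

$$
\|S(B)-S(B^0)\|\lesssim1/\rho . \tag{4.4}
$$

*Step 4: every region avoids the peak.* Deleting the blocks $B_{j-1,j}$ and $B_{j,j+1}$ changes $B$, and hence $S(B)$, by rank $o(k_j)$. It also makes $B_{jj}$ a direct summand. So $S(B_{jj})$ and $S(B)_{jj}$ differ by rank $o(k_j)$. By (4.3), after $o(k_j)$ terms are omitted, the squared singular values $x$ of $B_{jj}$ satisfy

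$$
\sum\frac{x}{(1+x)^2}\lesssim\frac{k_j}{\rho\,\Gamma_j}. \tag{4.5}
$$

The ordered singular values of $B_{jj}$, $B^0_{jj}$ and $\xi_j^{-1/2}U_j$ agree up to constant factors. Hence (4.5) holds for $B^0_{jj}$ too. For the same reason, Lemma 4.4(c) for $U_j$ with $\zeta=\kappa^2m_j$ gives

$$
\sum\frac{\Gamma_j}{\Gamma_j+x}\gtrsim k_j,
$$

where $x$ now runs over the eigenvalues of both $B^0_{jj}B^{0*}_{jj}$ and $B^{0*}_{jj}B^0_{jj}$. For $x>1$ we have $\Gamma_j/(\Gamma_j+x)\le4\Gamma_jx/(1+x)^2$. By (4.5), these terms contribute only $o(k_j)$.

So there is $c_1>0$ such that each region has at least one of the following properties:

- it is *oversampled*: $B^0_{jj}B^{0*}_{jj}$ has at least $c_1k_j$ eigenvalues in $[0,1]$;
- it is *undersampled*: $B^{0*}_{jj}B^0_{jj}$ has at least $c_1k_j$ eigenvalues in $[0,1]$.

Region $J$ is undersampled, since $|X_J|\le n=m_J/2$. Region $0$ is not. Indeed, the $H_0\times H_0$ block of $Q$ equals that of $(I+B^*B)^{-1}$, which dominates $(I+B_{00}^{0*}B^0_{00})^{-1}$. If region $0$ were undersampled, (2.1) would give

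$$
\operatorname{risk}_q(X)\gtrsim k_0m_0^{-\alpha}\asymp\rho^{(J-a)(\alpha-1)-2}\,n^{1-\alpha}\ge\rho^2n^{1-\alpha},
$$

contrary to (4.2). Hence there is $j<J$ such that region $j$ is oversampled and region $j+1$ is undersampled.

*Step 5: the link between these two regions.* Write

$$
B^0=\begin{pmatrix}B'&*\\0&B''\end{pmatrix},
$$

where $B'$ comprises the regions $0,\dots,j$. The only nonzero block in the upper right corner is $B^0_{j,j+1}$. Let $\mathcal C_1$ be the $X_j\times X_j$ block of $(I+B'B'^*)^{-1}$, and let $\mathcal C_2$ be the $H_{j+1}\times H_{j+1}$ block of $(I+B''^*B'')^{-1}$. These two matrices and $\Xi_j$ are independent of $(V_j,Z_j)$.

The vector $S(B^0)y$ minimizes $|v|^2+|B^0v-y|^2$. Let $y$ be supported on $X_j$, and let $u$ be the part of $v$ on $H_{j+1}$. Minimizing over all other coordinates leaves
$$|\mathcal C_2^{-1/2}u|^2+|\mathcal C_1^{1/2}(B^0_{j,j+1}u-y)|^2 .$$
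Therefore

$$
S(B^0)_{j+1,j}=\mathcal C_2^{1/2}\,S(Y)\,\mathcal C_1^{1/2},\qquad Y=M_1W_jM_2^*, \tag{4.6}
$$

where $M_1=\mathcal C_1^{1/2}\Xi_jV_j$ and $M_2=\mathcal C_2^{1/2}\Lambda_{j+1}^{1/2}Z_j$.

The positive contractions $\mathcal C_1$ and $(I+B^0_{jj}B^{0*}_{jj})^{-1}$ differ by rank $o(k_j)$. Oversampling gives $\operatorname{tr}\mathcal C_1\gtrsim k_j$, and (4.5) gives $\operatorname{tr}(\mathcal C_1-\mathcal C_1^2)=o(k_j)$. The same reasoning applies to $\mathcal C_2$ and the undersampled region $j+1$. Thus

$$
\operatorname{tr}\mathcal C_1^2\asymp\operatorname{tr}\mathcal C_1\gtrsim k_j,\qquad \operatorname{tr}\mathcal C_2^2\asymp\operatorname{tr}\mathcal C_2\gtrsim k_{j+1}.
$$

Put $\sigma_1^2=N^{\beta-1}\operatorname{tr}\mathcal C_1$ and $\sigma_2^2=m_{j+1}^{-\beta}\operatorname{tr}\mathcal C_2$. By Lemma 4.4(d), for $i=1,2$, all but $o(d_j)$ singular values of $M_i$ and of $\mathcal C_i^{1/2}M_i$ are $\asymp\sigma_i$. This has two consequences.

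(i) After a modification of rank $o(d_j)$, all $Ld_j$ singular values of $M_i$ are $\asymp\sigma_i$.

(ii) We have $|\mathcal C_i^{1/2}z|\gtrsim|z|$ on a subspace of codimension $o(d_j)$ in $\operatorname{ran}M_i$.

Next,

$$
(\sigma_1\sigma_2\|W_j\|)^2=\frac{\operatorname{tr}\mathcal C_1\,\operatorname{tr}\mathcal C_2}{\rho\, m_{j+1}\xi_{j+1}} .
$$

This is at most $n$. It is also $\gtrsim\Gamma_{j+1}/\rho^2\gtrsim\rho^2$ by (4.1). So one of the $L$ diagonal values $w$ of $W_j$ satisfies $1\le\sigma_1\sigma_2w\le2$.

By (i), $Y$ has at least $(1-o(1))d_j$ singular values that are $\asymp1$, and so does $S(Y)$. The range of $S(Y)$ lies in $\operatorname{ran}M_2$, and the range of its adjoint lies in $\operatorname{ran}M_1$. By (ii) and (4.6), $S(B^0)_{j+1,j}$ has at least $(1-o(1))d_j$ singular values that are $\gtrsim1$. By (4.4), the same is true of $S(B)_{j+1,j}$. With (4.3) and (4.1) we obtain

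$$
\frac{k_j}{\log^3n}\lesssim\|S(B)_{j+1,j}\|_F^2\lesssim\frac{k_{j+1}}{\rho^5}\asymp\frac{k_j}{\rho^4}.
$$

This is false for large $n$. So (4.2) fails for every $X$, and the theorem holds with $c=\tau/2$. ∎

**Remark 4.5.** The system above depends on $n$, but the proof uses only indices in $(m_0,D]$. Take a rapidly increasing sequence $n_1,n_2,\dots$, and place the corresponding regions on disjoint sets of mass $2^{-l-1}$, renormalizing the features. Fill the unused indices with characters on one circle. This gives a single system for which the lower bound holds at every $n_l$. Its sup norms $\|\phi_k\|_\infty$ can be made to grow arbitrarily slowly.

## 5. Discussion on Necessity of Randomness

In [20], randomness of the target is motivated by functions that vanish at all sample points. For general systems it has a further role. Consider the worst-case error

$$
e_q(X)^2=\sup\Big\{\|f_\theta-\mathcal If_\theta\|_{L^2}^2:\ \sum_kk^{2r}|\theta_k|^2\le1\Big\},\qquad p=D .
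$$

For $q=r>1/2$, every system has $n$ points with $e_q(X)^2\lesssim n^{-2r}$ [8]. In contrast with Theorem 3.1, this does not survive any amount of oversmoothing.

**Theorem 5.1 (No oversmoothing in the worst case).** Let $q>r>1/2$. There is $c>0$ such that, for all large $n$, some $\sqrt3$-bounded orthonormal system satisfies $e_q(X)^2\ge n^{-2r+c}$ for every $X$ with $|X|\le n$.

The reason is that one unstable direction spoils the worst case. A random target puts little energy in each direction, and (3.5) controls their total effect.

## 6. Conclusion and Outlook

The rate found in [20] for Fourier series extends to all orthonormal systems in the range (1.2). Outside the closure of this range it fails, even for bounded systems and the best sampling points. Two features of the Fourier model therefore do not carry over: unlimited tolerance to oversmoothing, and the sufficiency of $O(n)$ parameters.

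We have not treated the two boundary lines. Nor have we determined the exact loss for $q>2r-1/2$, or the smallest possible exponent $\omega$, which exceeds $1$ by Theorem 4.2. It would also be useful to know whether a simpler sampler, such as randomly pivoted Cholesky, attains the full range.

## Appendix A. Proof of Lemmas

*Proof of Lemma 3.2.* We first derive an update formula. For every $v$,

$$
v^*R(s)v=\max_{u\in\operatorname{ran}Q}\big\{2\operatorname{Re}v^*u-u^*(I+s\Lambda)u\big\}.
$$

Substitute $u=R(s)^{1/2}z$ with $z\in\operatorname{ran}Q$. The quadratic term becomes $|z|^2$, and a new point $x$ imposes $z\perp R(s)^{1/2}\psi(x)$. So for any new points and any $s\ge0$,

$$
R^+(s)=R(s)^{1/2}(I-\Pi)R(s)^{1/2}. \tag{A.1}
$$

Here $\Pi$ projects onto the span of the new vectors $R(s)^{1/2}\psi(x)$, which equals $R(s)^{1/2}\operatorname{ran}(Q-Q^+)$.

Put $\chi(x)=\sqrt{s'-s}\,R(s)^{1/2}\psi(x)$. Then
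$$\mathcal L:=\int\chi\chi^*d\mu=(s'-s)A(I+sA)^{-1}$$
has finite trace. The Cauchy–Binet formula gives

$$
\sum_{m\ge0}\frac1{m!}\int\det\big[\chi(x_i)^*\chi(x_l)\big]_{i,l\le m}\,d\mu^m=\det(I+\mathcal L). \tag{A.2}
$$

Draw the new points from the measure on the left, normalized to have mass one.

Replacing $\chi$ by $(I+vv^*)^{1/2}\chi$ multiplies each Gram determinant by $1+v^*\Pi v$. It multiplies the right side of (A.2) by $1+v^*\mathcal L(I+\mathcal L)^{-1}v$. Hence

$$
\mathbb E\Pi=\mathcal L(I+\mathcal L)^{-1}=(s'-s)A(I+s'A)^{-1}.
$$

Inserting this in (A.1) gives $\mathbb ER^+(s)=R(s')$. The sampled vectors are almost surely linearly independent, so their expected number is $\operatorname{tr}\mathbb E\Pi\le\sum_k\min\{1,s'\lambda_k\}$. ∎

*Proof of Lemma 3.3.* Let $\mathbb E_j$ denote expectation given $X_0,\dots,X_j$.

(a) We have $\Lambda^{1/2}R(s)\Lambda^{1/2}=\tilde A(I+s\tilde A)^{-1}$. Put $Y=s_j\tilde A_{j+1}(I+s_j\tilde A_{j+1})^{-1}$. By Lemma 3.2,

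$$
\mathbb E_jY=s_j\tilde A_j(I+s_j'\tilde A_j)^{-1}\preceq \frac{1}{j+2}I .
$$

Let $F$ be the spectral projection of $\tilde A_j$ for the eigenvalues above $\gamma_j$. It has rank $b_j$. Since $Y\preceq s_j\tilde A_j$ and $s_j\gamma_j=1/8$,

$$
Y\preceq2FYF+2(I-F)Y(I-F)\preceq2FYF+\tfrac14I .
$$

Because $s_j\gamma_{j+1}=1/2$, the operator $Y$ has $b_{j+1}$ eigenvalues above $1/3$. Hence $b_{j+1}\le24\operatorname{tr}(FYF)$, and $\mathbb E_jb_{j+1}\le24b_j/(j+2)$. Since $b_0\le8\nu$, (a) follows.

(b) The operator $I-R(s)=P+sA(I+sA)^{-1}$ increases with $s$. It also satisfies $I-R(us)\preceq u(I-R(s))$ for $u\ge1$. Thus

$$
\mathbb E_j[I-R_{j+1}(s_{j+1})]\preceq\mathbb E_j[I-R_{j+1}(s_j)]=I-R_j(s_j')\preceq(j+2)(I-R_j(s_j)).
$$

Starting from $I-R_0(1)\preceq\Lambda$, we get $\mathbb E[I-R_j(s_j)]\preceq(j+1)!\,\Lambda$. It remains to use $I-R_j(1)\preceq4^j(I-R_j(s_j))$.

(c) Write $R=R_j(1)$ and $\Delta=Q_j-Q_{j+1}$. By (A.1),
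$$h_{j+1}(t)-h_j(t)=\operatorname{tr}(E_tR^{1/2}\Pi R^{1/2}),$$
where $\Pi$ projects onto $R^{1/2}\operatorname{ran}\Delta$.

Let $\mathcal V$ be the intersection of $\operatorname{ran}\Delta$ with the spectral subspace of $A_j$ for $[0,\gamma_\ell]$. Since $\tilde A_j\preceq\tilde A_\ell$, its codimension in $\operatorname{ran}\Delta$ is at most $b_\ell$. On $\mathcal V$ we have $u^*Ru\ge|u|^2/(1+\gamma_\ell)$. So the projection $\Pi'$ onto $R^{1/2}\mathcal V$ satisfies

$$
v^*\Pi'v=\sup_{0\ne u\in\mathcal V}\frac{|u^*R^{1/2}v|^2}{u^*Ru}\le(1+\gamma_\ell)\,v^*R^{1/2}\Delta R^{1/2}v .
$$

As $\Pi-\Pi'$ is a projection of rank at most $b_\ell$ and $\|R\|\le1$,

$$
h_{j+1}(t)-h_j(t)\le b_\ell+(1+\gamma_\ell)\operatorname{tr}(E_tR\Delta R).
$$

Since $R_{j+1}(s_j)\preceq Q_{j+1}$, Lemma 3.2 gives $\mathbb E_j\Delta\preceq Q_j-R_j(s_j')\preceq s_j'A_j$. Finally, $RA_jR=A_j(I+A_j)^{-2}\preceq I-R$. Taking expectations proves (c). ∎

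*Proof of Lemma 4.4.* We use concentration on a product of circles [12, Chapter 5]. If $F$ is a real $\ell$-Lipschitz function of $G$ in the Frobenius norm, then

$$
\mathbb P(|F-\mathbb EF|>u)\le2e^{-cu^2/\ell^2}. \tag{A.3}
$$

We also use Mirsky's inequality, which says that the ordered vector of singular values is $1$-Lipschitz in that norm.

(a) For each row $x$, let $z_x$ list the real and imaginary parts of $\sqrt2\,G_{xi}\overline{G_{xl}}$ for $i<l$. These vectors are independent, centered and isotropic, with $|z_x|\le b$. Let $\bar z$ and $\Sigma$ be the averages of $z_x$ and $z_xz_x^{T}$. Then $\mathbb E|\bar z|^2\le b^2/a$ and $\mathbb E\|\Sigma-I\|_F^2\le b^4/a$.

So with probability $1-O(1/n)$, we have $|\bar z|\le1/(4b)$ and $\Sigma\succeq I/2$. The weights $w_x=1-z_x^T\Sigma^{-1}\bar z$ are then positive, and $\sum_xw_xz_x=0$. Normalizing them gives the required measure.

(b) This is the standard two-sided singular value bound for a matrix with independent subgaussian entries [18, Theorem 4.6.1]. Its net argument applies equally to complex entries.

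(c) Adding a row increases the first trace and decreases the second. For a square matrix the two traces agree. By deleting rows, or adding independent ones, it suffices to take $a=b$ and to bound $F=\operatorname{tr}\zeta(\zeta I+GG^*)^{-1}$ from below by $\sqrt{b\zeta}/6$.

Let $g$ be the first row and $G'$ the remaining rows. The Schur complement formula gives

$$
[(\zeta I+GG^*)^{-1}]_{11}=\big(\zeta+\zeta\,g(\zeta I+G'^*G')^{-1}g^*\big)^{-1}.
$$

By interlacing, $\operatorname{tr}\zeta(\zeta I+G'^*G')^{-1}\le F+1$. Jensen's inequality therefore yields $\mathbb EF\ge b\zeta/(\zeta+\mathbb EF+1)$. As $1\le\zeta\le b$, this forces $\mathbb EF\ge\sqrt{b\zeta}/3$.

The function $s\mapsto\zeta/(\zeta+s^2)$ is $\zeta^{-1/2}$-Lipschitz, so $F$ is $\sqrt{b/\zeta}$-Lipschitz. Apply (A.3) with $u=\sqrt{b\zeta}/6$.

(d) Normalize $\|M\|_F=1$. Let $s_1,\dots,s_b$ be the singular values of $MG$, including zeros, and put $F=(\sum_i(s_i-1)^2)^{1/2}$. This function is $k^{-1/2}$-Lipschitz, and $F\le\|G^*M^*MG-I\|_F$. Each entry of the last matrix is centered and has variance at most $\|M^*M\|_F^2\le1/k$. Hence $\mathbb EF\le b/\sqrt k$.

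By (A.3), $F\le2b/\sqrt k$ with the stated probability. At most $4F^2$ of the $s_i$ lie outside $[1/2,3/2]$. ∎

## Appendix B. Proof of Theorems

We keep $\alpha=2r$ and $\beta=2q$. As in Section 4, each region has $n^9$ points and carries the measure from Lemma 4.4(a). Unused indices up to $D=2N$ are filled with characters on a separate circle. All parts have equal mass, and we suppress the resulting normalizing factor $\sqrt2$ or $\sqrt3$. A union bound makes each use of Lemma 4.4 valid for all $X$ at once.

*Proof of Theorem 4.2.* Let $t=\lfloor n^\tau\rfloor$, $N=tn$, $m=\lfloor n/t^3\rfloor$ and $\kappa=t^{-2(\alpha-1)}$. Take $\tau>0$ so small that $\zeta=\kappa^2m\ge n^{3/4}$. Use a single region $\Omega_0$. The features with indices in $(m,2m]$ and $(N,2N]$ are the columns of phase matrices $U$ and $G$ on $\Omega_0$.

Restrict $U$ and $G$ to $X_0=X\cap\Omega_0$. Let $p\le N$, and assume that the risk is finite. By Lemma 4.4(b), $GG^*\succeq NI/2$. All data on $X_0$ must then be interpolated by the columns of $U$, so $UU^*$ is invertible. Lemma 4.4(c) gives

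$$
(m-|X_0|)+2\zeta\operatorname{tr}(UU^*)^{-1}\ge\kappa m/6 .
$$

Suppose that $m-|X_0|\ge\kappa m/12$. The estimator annihilates the functions with coefficients in $\ker U$, so the risk is $\gtrsim\kappa m^{1-\alpha}$.

Otherwise $\operatorname{tr}(UU^*)^{-1}\gtrsim1/\kappa$. An interpolant of data $y$ on $X_0$ has squared norm $\gtrsim y^*(UU^*)^{-1}y$, and it is orthogonal to $\phi_k$ for $k>N$. So the risk is
$$\gtrsim N^{-\alpha}\operatorname{tr}\big((UU^*)^{-1}GG^*\big)\gtrsim N^{1-\alpha}/\kappa .$$

Both bounds are $\asymp t^{\alpha-1}n^{1-\alpha}$. The theorem follows with any positive $c<\tau\min\{1,\alpha-1\}$. ∎

*Proof of Theorem 5.1.* Let $M=\lceil n\log^2n\rceil$, $N=\lceil n^{1+1/(2\alpha)}\rceil$ and $w^2=(M/N)^{\beta-1}$. Use two regions and independent phase matrices $U,G,V,V'$ as follows.

- The feature $\phi_1$ is the single column of $U$ on $\Omega_0$.
- The features in $(N,2N]$ are the columns of $G$ on $\Omega_0$.
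- The features in $(M,2M]$ are the columns of $wV$ on $\Omega_0$ and of $\sqrt{1-w^2}\,V'$ on $\Omega_1$.

Restrict all matrices to $X$, ignoring points on the circle. Apply Lemma 4.4(b) to $G$ and to the matrix obtained by stacking $V$ and $V'$. Let $X_0=X\cap\Omega_0$. If $X_0$ is empty, the target $\phi_1$ has error $1$.

Otherwise, let $y\ne0$ be data supported on $X_0$. It is the sample vector of a function $f_\theta$ with coefficients in $(N,2N]$ and
$$\sum_kk^\alpha|\theta_k|^2\lesssim N^{\alpha-1}|y|^2 .$$
Put $\Phi=(\phi_k(x))_{x,k}$ and $\mathcal K=\Phi\Lambda\Phi^*$, with $\lambda_k=k^{-\beta}$. The interpolant has coefficients $\Lambda\Phi^*z$, where $z=\mathcal K^{-1}y$. By the Cauchy–Schwarz inequality, the restriction $z_0$ of $z$ to $X_0$ satisfies

$$
|z_0|\,|y|\ge y^*\mathcal K^{-1}y\ge|y|^4/(y^*\mathcal Ky).
$$

If $|X_0|=1$, then $y^*\mathcal Ky\lesssim|y|^2$. The first coefficient of the interpolant therefore has modulus $\gtrsim|y|$. Hence $e_q(X)^2\gtrsim N^{1-\alpha}\gtrsim n^{-\alpha+1/2}$.

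If $|X_0|\ge2$, choose $y$ orthogonal to $U$. Then $y^*\mathcal Ky\lesssim N^{1-\beta}|y|^2$, so $|z_0|\gtrsim N^{\beta-1}|y|$. The coefficients of the interpolant in $(M,2M]$ have squared norm

$$
\gtrsim M^{1-2\beta}w^2|z_0|^2\gtrsim M^{-\beta}N^{\beta-1}|y|^2 .
$$

Hence $e_q(X)^2\gtrsim M^{-\beta}N^{\beta-\alpha}$. Since $\beta>\alpha$, this exceeds $n^{-\alpha+c}$ for some $c>0$ and all large $n$. ∎
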